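# Witness-Correct Alpha-Beta Search in Games with Draws by Repetition

Claude

*Autonomous unpublished manuscript*

**Abstract.** When repetitions are draws, the value of a position depends on the path that led to it, and a transposition table can return a wrong result. This is the graph history interaction problem. We study it for depth-limited search under the witness criterion of Wesselink, Huizing and van de Wetering. For draws by k-fold repetition, with or without a fifty-move clock, we give an alpha-beta algorithm whose result and pruning are justified by a single witness. With a table that keeps all its entries, it runs in time polynomial in the number of distinct moves it examines. We then show, for draws at the first repetition, that the freedom allowed by the criterion is necessary. The exact depth-d value is PSPACE-hard on an explicit graph with N positions. It remains PSPACE-hard to find the value of any witness of height at most N^(1−ε), even when d ≤ N^ε. Unconditionally, a strategy graph proving such a value can require superpolynomially many entries.

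## 1 Introduction

Game-playing programs combine alpha-beta pruning [8] with a transposition table, so that a position reached along several paths need not be searched several times. Wesselink, Huizing and van de Wetering [13] proposed a correctness criterion for the depth-limited form of this combination. The result must be correct for a *witness*, a game tree that contains the full tree to the nominal depth and may extend beyond it. They verified a standard algorithm, NegamaxTTW, against this criterion for acyclic games.

The position graphs of chess and draughts have cycles, and a repetition is a draw. A value stored under one history may therefore be false under another. This *graph history interaction* has been known since the work of Palay [10] and Campbell [5]. Putting the history into the table key is sound, but can remove most transpositions, as Braun [3] recently measured for Monte Carlo search. Breuker et al. [4] treated the problem for best-first search. The closest earlier work is that of Kishimoto and Müller [7], who attach path signatures to entries and recheck stored proofs along new paths. They guarantee correct solutions and find a small overhead experimentally. Kharma and Schintke [6] study sound proof transfer under the superko rule of Go. Without a depth limit, games in which cycles are draws can be solved by retrograde analysis [12] or local fixed-point algorithms [9]; see [1] for games decided by their first cycle in general. To our knowledge, no earlier method combines a depth limit, alpha-beta pruning, correctness under repetition, and a worst-case polynomial bound in the size of the explored graph.

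The difficulty lies in the interaction of the depth limit with the repetition rule. Each is easy to handle alone, but together they make the exact value PSPACE-hard. We show that the witness criterion removes this obstacle. Theorem 1 gives a witness-correct alpha-beta algorithm for draws by k-fold repetition and by a move clock. If no entries are evicted, its running time is polynomial in the number of distinct moves it examines.

The algorithm uses very deep witnesses, and it may follow lines far beyond the nominal depth. Theorem 2 shows, for draws at the first repetition, that these features are unavoidable. The first is needed by every polynomial algorithm unless P = PSPACE. The second is needed by every polynomial algorithm with the same pruning guarantee unless P = NP.

## 2 Definitions

A *game graph* G is a finite directed graph with a root r. We call its vertices *positions* and its edges *moves*. A position has an integer *eval*, a *color* (+1 if Max moves, −1 if Min moves), and an ordered list of moves to positions of the opposite color. A position without moves is *terminal*. Some moves are marked as *resetting*, and we require that no resetting move lies on a cycle. The graph is *graded* if all paths from r to any given position have the same length.

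Fix k ≥ 2 and K ∈ {1, 2, …, ∞}. The *clock* of a path from r is the number of moves since its last resetting move, or since its start if there is none. The path is *drawn* if its last position occurs on it k times or its clock equals K. Chess with automatic draws has k = 3 and K = 100, where captures, pawn moves and mating moves are resetting. Inside a search, programs commonly use k = 2. To account for moves played before r, the occurrence counts and the clock may start from given values at which no draw has yet occurred.

A *history* is a path from r with no drawn proper prefix. The histories form a finite game tree U, the *unfolding* of G. A history has the color of its last position. A drawn history is a leaf with eval 0. Any other history π has the eval of its last position, and a child πe for each move e of that position. As usual, the negamax value of a leaf is color · eval, and that of any other node is the maximum of the negated values of its children.

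To *cut* a tree at a node is to delete all proper descendants of that node. A *witness* for depth d is a tree obtained by cutting U at any set of nodes of depth at least d. This is the definition of [13], applied to U. The smallest witness is the *truncation*, which is cut at every node of depth d.

### 2.1 Alpha-beta Pruning

For an integer window α < β, write [x] = max(α, min(β, x)). *Plain alpha-beta* returns [color · eval] at a leaf. At any other node it searches the children in order with window (−β, −α). After a child returns y, it sets α := max(α, −y) and stops if α ≥ β. It then returns α.

We use the following standard fact [8].

> **Loop property.** If every recursive call returns the negamax value of its node, clamped to the window of that call, then the loop returns the clamped negamax value of the parent.

Indeed, after each child, α is the best value seen so far, clamped to the original window. Once it equals β, further children cannot change it.

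An algorithm is *witness-correct* if, for its result x, there is always a witness W whose negamax value e satisfies

e ≤ x ≤ α, or α < e = x < β, or β ≤ x ≤ e.

This is the predicate of [13], and x = [e] satisfies it.

A *search algorithm* is a deterministic algorithm that learns about G only by *visiting* histories. A visit reveals the name, eval, color and number of moves of the last position, and whether the last move is resetting. A search algorithm is *faithful* if there is always a witness W that justifies its result and on which plain alpha-beta, with the same initial window, visits every history that the algorithm visits. A faithful algorithm thus misses none of the cutoffs in its witness.

### 2.2 Transposition Tables

Our table T is a set of moves of G, stored with the data of their endpoints and of r. It contains no path information. A position is *inner* if it can be reached from r by fewer than d stored moves.

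The table defines two game graphs, T⁻ and T⁺. Both contain the stored moves that leave inner positions. Positions that are not inner are terminal and keep their eval. Each inner position that has an unstored move receives one extra resetting move to a new terminal position. That terminal has eval −∞ in T⁻ and +∞ in T⁺.

Let π be a history made of stored moves, and let s ∈ {−, +}. Write Uˢ(π) for the tree of continuations of π in Tˢ, with the draw rules applied to the whole path including π. Write νˢ(π) for its negamax value.

## 3 Algorithm Pseudocode

NegamaxTTR, where R stands for repetition, has the three phases of the algorithms in [13]. The table T and the depth d are global.

```
function NegamaxTTR(π, α, β):
    lo := min(ν⁻(π), ν⁺(π))                     // Table Lookup
    hi := max(ν⁻(π), ν⁺(π))
    if lo ≥ β or hi ≤ α or lo = hi:
        return max(α, min(β, lo))

    for each move e of the last position of π, in order:
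        T := T ∪ {e}                            // Table Update
        α := max(α, −NegamaxTTR(πe, −β, −α))    // Negamax Search
        if α ≥ β: break
    return α
```

The three lookup tests are the usual ones for a lower bound, an upper bound and an exact value. Together they are equivalent to

[ν⁻(π)] = [ν⁺(π)].  (1)

A call whose lookup fails is *expanding*. If π is drawn, or its last position is terminal or not inner, then both trees Uˢ(π) are the same single leaf and the lookup succeeds. No separate base case is needed.

The algorithm differs from NegamaxTTW in two ways. It derives its bounds from the stored moves under the current history. It also has no depth counter: a position known to lie close to the root is searched even when the current path to it is long.

## 4 Correctness and Complexity

### 4.1 A Counterexample for NegamaxTTW

Adding a repetition test to NegamaxTTW does not preserve witness correctness. The following example is of the classical kind [5, 10].

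Take k = 2, K = ∞, d = 4 and window (−2, 2). The Min root has moves to a and b, in this order. Position a has a move to c, followed by a move to a terminal with eval 1. The only move of b leads to c, and the only move of c leads to a.

The unfolding has height 4, so it is the only witness, and its minimax value is 1. The search first follows r, a, c, a, finds a draw, and stores the exact value 0 for c. It reuses this entry after r, b, c and returns 0.

### 4.2 Correctness of NegamaxTTR

**Theorem 1.** Let G be a game graph with any draw parameters k and K, and let d ≥ 0. Run NegamaxTTR at the root with window (α, β) and an empty table. Let m be the final number of stored moves. There is a witness W for depth d such that the following hold.

1. The algorithm returns [negamax(W)].
2. Plain alpha-beta on W visits every history that the algorithm visits. If G is graded, W can be taken to be the truncation.
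3. Every stored move leaves a position at distance less than d from r.
4. The algorithm makes at most 1 + (k−1)m² calls. For m ≥ 2 it takes O(k m³ log² m) steps, with unit cost for operations on names and numbers.

The proof uses three lemmas. The first shows that every lookup has a witness.

**Lemma 1.** Let π be a history made of stored moves. The subtree of U at π can be cut, at nodes of depth at least d in U, to a tree W_π whose negamax value lies between ν⁻(π) and ν⁺(π).

*Proof.* Follow each branch from π for as long as it uses stored moves that leave inner positions. If it is at a position that is not inner, cut there. The history at this point consists of stored moves, so its length is at least d. If the branch first takes an unstored move, cut it at the first node of depth at least d after that move, if there is one.

The tree Uˢ(π) arises from W_π by replacing, at each node, all subtrees reached by unstored moves with one leaf. That leaf has eval −∞ or +∞ according to s. Minimax is monotone, so the minimax value of W_π lies between those of U⁻(π) and U⁺(π). Multiplying by the color of π gives the claim. ∎

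The second lemma excludes a long search through moves that are already stored.

**Lemma 2.** At least one new move is stored during every expanding call.

*Proof.* Suppose not, and choose a counterexample whose history π is as long as possible. The table is constant during this call. By the choice of π, each of its recursive calls returns from the lookup. By (1), the call at πe returns the clamped value of νˢ(πe) for both choices of s.

The loop examines stored moves only. If it ends with a cutoff, one of these moves shows that νˢ(π) ≥ β for both s. Otherwise it examines all moves of the position. They are then all stored, so Uˢ(π) has no extra leaf at its root. The loop property shows that the returned value is [νˢ(π)] for both s.

In either case (1) held on entry, so the call was not expanding. This is a contradiction. ∎

The third lemma adapts retrograde analysis [12] to the current history.

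**Lemma 3.** With at most m stored moves, where m ≥ 2, the values ν⁻(π) and ν⁺(π) can be computed in O(m log² m) steps from the occurrence counts and the clock of π.

*Proof.* A breadth-first search finds the inner positions and builds Tˢ. A drawn π has value 0. Otherwise let π end at u with clock c, and let F be the set of positions that have occurred k−1 times.

Fix θ ≥ 1. We decide whether the minimax value of Uˢ(π) is at least θ, using numbers t(v) ∈ {0, 1, …, ∞}. The *cost* of a move to w is

- ∞, if w ∈ F;
- 1 + t(w), if w ∉ F and the move is not resetting;
- 0, if w ∉ F, the move is resetting, and t(w) < K;
- ∞ in the remaining case.

At a terminal position of Tˢ, let t be 0 if the eval is at least θ, and ∞ otherwise. At any other position, t must equal the least cost of a move if Max is to move, and the greatest cost if Min is to move.

To solve these equations, treat the strongly connected components in reverse topological order. The costs of moves leaving a component are then known. No move within a component is resetting. Its positions can therefore be settled in order of increasing t, as in Dijkstra's algorithm. A Max position is settled by its cheapest move, and a Min position once all its moves have known finite costs. Unsettled positions get ∞. This takes O(m log m) steps.

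We claim that the value is at least θ exactly when c + t(u) < K.

Suppose that c + t(u) < K, and let Max choose moves of least cost. Every move played from a position v then has cost at most t(v). Hence the inequality clock + t < K is preserved, and no move enters F. Moves that are not resetting decrease t strictly, and resetting moves lie on no cycle. The continuation from u thus visits no position twice, and no draw occurs. It ends at a terminal with finite t, whose eval is at least θ.

Suppose that c + t(u) ≥ K, and let Min choose moves of greatest cost. Every move played from v then has cost at least t(v). It either enters F, which is a draw, or preserves clock + t ≥ K. If the play ends undrawn, its clock is below K. The terminal then has t > 0, so its eval is below θ. A draw is also below θ. This proves the claim.

Exchanging the players decides whether the value is at most θ, for θ ≤ −1. The value is 0 or the eval of a terminal of Tˢ, so binary search finds it with O(log m) tests. ∎

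*Proof of Theorem 1.* Every call has a history made of stored moves. We attach a tree to each call.

- A call that returns from the lookup receives the tree of Lemma 1, for the table at that moment.
- An expanding call at π receives a tree with root π and all children of π. Each searched child carries the tree of its call. Each remaining child carries its subtree of U, cut at the first nodes of depth at least d.

Every call returns the clamped negamax value of its tree. For a lookup, this follows from Lemma 1 and (1). For an expanding call, it follows by induction from the loop property. All cuts are at depth at least d, so the tree W of the root call is a witness. This proves part 1.

Suppose that our algorithm and plain alpha-beta on W both reach π with the same window, and that our call is expanding. Both loops receive the same values from the children, so they make the same recursive calls. Induction from the root gives the first claim of part 2. In a graded graph, the last position of a history of stored moves is inner exactly when the history is shorter than d. All cuts are then at depth exactly d, and no deeper node survives.

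Only expanding calls store moves, and their positions are inner. This proves part 3.

For part 4, assign to each expanding call the first new move stored during it, which exists by Lemma 2. Calls assigned to the same move are active at the same time. Their histories are therefore prefixes of one undrawn history, and at most k−1 of them end at any given position. Each makes at most one recursive call for every move of the final table that leaves its position. Together they make at most (k−1)m recursive calls. Summing over the m moves gives the bound on calls, and Lemma 3 gives the running time. ∎

The proof that a witness justifies the result and the pruning uses only that the current history is stored. It remains valid for any initial table, and when moves outside the current history are evicted at any time. The bound in part 4 assumes that there are no evictions.

### 4.3 Necessity of Deep Witnesses

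The witness in Theorem 1 can be much deeper than d, and so can the recursion. The cost is also measured on the moves that the algorithm itself examines, which may differ from those examined on the truncation. We now show that, under standard assumptions, none of these features can be removed.

One of the bounds concerns stored proofs. A *proof graph* is a finite set of *entries* labeled by positions, with an initial entry labeled r. For some of the moves of its position, an entry has a pointer to an entry labeled by the target of that move. An entry of a Max position has at most one pointer. A history *follows* the proof graph if it can be traced along pointers from the initial entry.

The proof graph *proves value 1* for W if every node of W that follows it is one of the following:

- a leaf with eval 1;
- an internal Max node whose entry has a pointer;
- an internal Min node whose entry has pointers for all moves.

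A position may have many entries, and histories may share entries in any way.

**Theorem 2.** Let k = 2 and K = ∞. Consider game graphs with a Max root and evals in {0, 1}, searched with window (0, 1). Let N be the number of positions, and fix 0 < ε ≤ 1/2.

(a) Given G explicitly and d ≤ N^ε, it is PSPACE-hard to find the value of some witness of height at most N^(1−ε). In particular, computing the value of the truncation is PSPACE-hard.

(b) For infinitely many N there is an instance with d ≤ N^ε in which every witness of height at most N^(1−ε) has value 1, and every proof graph for that value has at least 2^(N^(ε/3)) entries.

(c) Unless P = NP, no faithful search algorithm, on all instances with d ≤ N^ε, runs in time polynomial in N and visits only histories of length at most N^(1−ε).

(d) Let m₀ be the number of distinct moves that plain alpha-beta examines on the truncation. Unless P = PSPACE, no witness-correct search algorithm runs in time polynomial in m₀ and d.

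For k = 2 every witness has height at most N, so the height exponent in (a)–(c) is optimal up to ε. Taking ε small also excludes height d^c for every constant c. The bounds carry over to any k if all occurrence counts start at k−2.

**The construction.** We record a truth assignment in the set of visited positions, as in Schaefer's reduction for Geography [11]. We then nest this gadget in a binary tree. Björklund, Husfeldt and Khanna [2] used such a nesting for longest directed paths.

The graph is built from *junctions* and *links*. A link is one move if its junctions have different colors. Otherwise it is two moves through a new position with no other moves. The first repeated position of a play is always a junction.

Let Φ = Q₁x₁ … Qₙxₙ φ be a quantified Boolean formula. The matrix φ is in conjunctive or disjunctive normal form, with nonempty clauses or terms. We define *blocks* B_j, each with an entry and an exit. Junctions belong to Max unless stated otherwise.

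The block B₀ is one junction, which is both its entry and its exit. For j ≥ 1, the block B_j consists of the following.

- Junctions s₁, …, sₙ₊₁ and an exit o. The entry is s₁. For i ≤ n, junction sᵢ belongs to Min if Qᵢ = ∀.
- A junction z_λ for each literal λ. If λ is xᵢ or ¬xᵢ, there is a link from sᵢ to z_λ. The first link of z_λ, its *forward link*, leads to sᵢ₊₁. The second, its *exit link*, leads to o.
- Two new copies of B_(j−1), linked in series from sₙ₊₁ to a junction q.
- A link from q to a junction for each clause or term, and from that junction to z_λ for each of its literals λ. Here q represents φ. Junctions representing conjunctions belong to Min.

The graph G(Φ, h) has a Max root linked to the entry of B_h, and a terminal g linked from the exit of B_h. The terminal has eval 0, and every other position has eval 1. Thus Max obtains 1 exactly when the play reaches a cut before it is drawn or arrives at g. We set d = 30hn, where h ≥ 1.

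A play can enter a block only once without a draw. Passing from sᵢ through z_λ is read as making λ false. A play *skips* a block if it reaches the exit without passing sₙ₊₁. It *completes* the block if it reaches the exit after passing sₙ₊₁. These two terms apply only for j ≥ 1.

A play that arrives at q continues to some z_λ. If λ is false, this is a repetition. If λ is true, the forward link leads to a repetition and the exit link completes the block.

**Lemma 4.** A history that completes no block has fewer than d moves.

*Proof.* Such a history can cross a block with j ≥ 1 only by skipping it, which takes at most 2n links. Let a_j be the greatest number of links it can spend inside a copy of B_j, counting an unfinished link. Then a₀ = 0.

If the history enters a sub-block and never reaches its exit, it spends at most 2(2n+1) + a_(j−1) links in B_j. Otherwise it spends at most 3(2n+1) links before q, and at most three after q. Hence a_j ≤ j(6n+6). With the links from the root and to g, the history has at most 2(h(6n+6) + 2) ≤ 28hn moves. ∎

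**Lemma 5.** If Φ is false, every witness of G(Φ, h) has value 0. If Φ is true, every witness of height at most 2^h has value 1.

*Proof.* Let Φ be false. In each block, Min sets the universal variables so as to falsify φ, and from q forces the play to a false literal. No block is completed. By Lemma 4 the play is never cut, so it ends in a draw or at g.

Let Φ be true. In each block, Max takes forward links up to sₙ₊₁ and sets the existential variables so as to satisfy φ. From q, Max forces the play to a true literal and takes its exit link. No position is repeated, and g is reached only after all 2^h copies of B₀. In a witness of height at most 2^h, the play is cut before g, at a node with eval 1. ∎

*Proof of Theorem 2.* Let L be n plus the number of literal occurrences in φ. Take h = ⌈(2/ε) log₂ L⌉. For an absolute constant C we have 2^h ≤ N ≤ C·2^h·L, so G(Φ, h) can be built in polynomial time. Since N^ε ≥ L², all sufficiently large L satisfy

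d ≤ N^ε and N^(1−ε) ≤ 2^h.

With window (0, 1) and values in {0, 1}, a witness-correct result equals the value of its witness.

**(a)** By Lemma 5, the value of any witness of the stated height is the truth value of Φ. Deciding quantified Boolean formulas is PSPACE-complete. The truncation is such a witness, because d ≤ N^ε ≤ N^(1−ε).

**(b)** Take Φ = ∀x₁ … ∀xₙ ⋀ᵢ (xᵢ ∨ ¬xᵢ). By Lemma 5, all witnesses of the stated height have value 1. Suppose that one of them has a proof graph with fewer than 2ⁿ entries.

Call a history *clean* if it follows the proof graph and completes no block. By Lemma 4, a clean history belongs to the witness and is not cut. It therefore cannot be drawn or end at g, and the proof graph continues it against every move of Min.

We show by induction on j that a clean history arriving at the entry of a copy of B_j has a clean extension to the exit. This is trivial for j = 0. Let j ≥ 1. If Max skips the block for some choices of Min, we are done.

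Otherwise each of the 2ⁿ assignments gives a clean extension to sₙ₊₁. Two applications of the induction hypothesis extend each of these to q. Two different assignments then arrive at the same entry of the proof graph. Suppose that they differ at xᵢ, and let Min choose the clause xᵢ ∨ ¬xᵢ. The proof graph selects the same literal in both cases. That literal is false in one of them, which gives a drawn clean history. This is impossible, so the induction is complete.

For j = h we obtain a clean history that continues to g, again a contradiction. Hence at least 2ⁿ entries are needed. Finally, L = 3n gives N = O(n^(1+2/ε)), so n ≥ N^(ε/3) for large n.

**(c)** Let all quantifiers be universal, with φ in disjunctive normal form. Deciding Φ is then coNP-complete. Suppose that an algorithm as in (c) exists, and run it on G = G(Φ, h). If Φ is false, it returns 0 by Lemma 5.

Let Φ be true, and let G′ be G with the eval of g changed to 1. In any witness of G′, only drawn leaves have eval 0. Every assignment satisfies φ, so Max can avoid a draw by the strategy of Lemma 5. Thus every witness of G′ has value 1.

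Consider an undrawn history that has skipped no block and has just passed from sᵢ to z_λ. The same strategy avoids a draw from here, starting with the forward link. Unless the witness is cut here, the first child has minimax value 1 and causes a cutoff. Hence plain alpha-beta never skips a block in any witness of G′. It can reach g only by a history longer than 2^h.

The algorithm is faithful and visits no history that long. On G′ it therefore returns 1 without visiting g. Its run on G is identical, so it returns 1 there too. It thus decides Φ in polynomial time, which gives P = NP.

**(d)** Give the root of G(Φ, h) a second link, leading to a complete binary tree of Max junctions of height L. All evals in this tree are 0, and its 2^L leaves are terminal. Use depth d′ = d + 2L + 2, which is at most 2^h for large L. Every witness contains the whole added tree. The game can be generated on demand, in polynomial time per visit.

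If Φ is true, Lemma 5 shows that the first move has minimax value 1 in the truncation. Plain alpha-beta then never enters the added tree. Thus m₀ is polynomial in L, and an algorithm as in (d) stops within p(L) steps for a fixed polynomial p.

If Φ is false, every witness has value 0. Changing the eval of any one added leaf to 1 would give every witness value 1. A witness-correct algorithm must therefore visit all 2^L added leaves.

For large L, simulating the algorithm for p(L) steps and observing whether it stops decides Φ. This gives P = PSPACE. ∎

## 5 Results

The first result is a solution to graph history interaction for depth-limited alpha-beta search, for draws by k-fold repetition and by a move clock. NegamaxTTR satisfies the criterion of [13] on the true tree of histories and makes every cutoff available in its witness. Without evictions, its cost is polynomial in the number of distinct moves examined, however many paths those moves form. On trees and other graded graphs it returns the clamped depth-d value and examines no move that plain alpha-beta would prune.

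The second result is that, for draws at the first repetition, the criterion has almost no slack in its depth. In an acyclic game, the exact depth-d value without a clock can be computed by indexing the table by position and depth. There, deep witnesses describe an optional optimization. With repetition draws, a polynomial algorithm needs witnesses of height greater than N^(1−ε) on some inputs, unless P = PSPACE. For algorithms that build a proof graph, the corresponding statement holds unconditionally.

## 6 Conclusions

A witness criterion introduced to describe existing searches also makes correct search with repetition draws tractable. The exact depth-limited value is PSPACE-hard, whereas the value of a witness can be found in polynomial time with alpha-beta pruning.

The proofs given here have not been mechanized, and the algorithm has not been implemented. Its cubic bound is too large for direct use in an engine, and it is open whether a faithful search can run in nearly linear time. It is also open whether Theorem 2 holds for threefold repetition when no position has occurred before the root. A further step would be to treat rules under which a repetition can lose, such as perpetual check. Lemmas 1 and 2 do not depend on the value assigned to a repetition, so this requires only a replacement for Lemma 3.
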